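# On piecewise linear approximations of bilinear terms: a short proof that univariate reformulations need fewer simplices at high accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**
The product $xy$ on a box can be interpolated over a planar triangulation, or it can be written as a combination of squares that are interpolated separately. Bärmann, Burlacu, Hager and Kleinert proved for three standard reformulations that the second approach needs fewer simplices when the prescribed error $\varepsilon$ is sufficiently small. Their proof depends on the solution of a non-convex extremal problem, by which a triangle with interpolation error at most $\varepsilon$ has area at most $2\sqrt5\,\varepsilon$. We obtain this bound, with the same constant, from one application of the triangle inequality to a $2\times2$ determinant. The result is a short, self-contained proof of their theorem for every box, with an explicit threshold for $\varepsilon$. We also reprove, without integration, their comparison of univariate and bivariate continuous relaxations, for sharp formulations and sufficiently accurate interpolants of the squares.

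**Keywords** Bilinear terms · Piecewise linear interpolation · Triangulations · Univariate reformulations

**Mathematics Subject Classification** 90C20 · 90C11 · 65D05

## 1 Introduction

Products of continuous variables occur in models of pooling, energy networks and markets. To treat them by mixed-integer linear programming (MIP), one commonly replaces each product by a piecewise linear (pwl.) function. This can be done directly, over a triangulated box, or after rewriting $xy$ in terms of squares of linear forms. In both cases, the size of the model depends on the number of simplices, that is, triangles or intervals.

In [3], Bärmann, Burlacu, Hager and Kleinert compare the two approaches. Their main result [3, Theorem 1] states that each of three quadratic reformulations needs fewer simplices than any bivariate interpolation if the prescribed error $\varepsilon$ is small. It rests on two estimates. The first, that $O(1/\sqrt\varepsilon)$ intervals suffice, follows from equidistant interpolation; see also [10] for a recent error analysis. The second, that $\Omega(1/\varepsilon)$ triangles are necessary, contains the difficulty. Since $xy$ is affine on axis-parallel lines, a triangle with small error can be arbitrarily long, so its area cannot be bounded through its diameter.

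For the second estimate, the authors of [3] follow [7] and quote the maximal triangle area $2\sqrt5\,\varepsilon$ from Pottmann et al. [11]. The simplest derivation of this value known to us is due to Atariah, Rote and Wintraecken [2, Sect. 3.1]. They characterize a largest triangle by a perturbation argument and then compute its coordinates. More recently, Burlacu, Hager and Hildebrand [5] recovered the value within an optimization framework that also covers non-interpolating approximations. Nearly optimal triangulations of boxes are constructed in [4].

In this paper, we show that no extremal triangle has to be found. Every triangle has two edges of comparable horizontal width, and the determinant of these two edges can be estimated directly. The choice of edges that gives the best constant is borrowed from the classical proofs of Hurwitz's theorem on rational approximation; see [6, Sect. 11.8] and [9, Sect. 6.2]. We are not aware of an earlier use of this argument for the present problem. Our contributions are

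(i) a self-contained proof of [3, Theorem 1], including the area bound, with an explicit threshold for $\varepsilon$, and

(ii) as an independent supplement, short proofs of [3, Theorems 2 and 3] on the relaxations of sharp MIP formulations, the latter for sufficiently accurate interpolants.

Section 2 fixes the terminology. We prove the main theorem in Sect. 3.1, treat the relaxations in Sect. 3.2 and compare our arguments with the earlier ones in Sect. 3.3. Section 4 concludes the paper.

## 2 Piecewise linear approximations and MIP formulations

We work in the setting of [3] and recall the notions that we need.

**Definition 1** A *triangulation* $\mathcal T$ of an interval or box $B$ is a finite set of full-dimensional simplices with disjoint interiors and union $B$. A continuous function $g\colon B\to\mathbb R$ is a *pwl. approximation* of $G\colon B\to\mathbb R$ over $\mathcal T$ if it is affine on each simplex and equals $G$ at all vertices. If also $|g-G|\le\varepsilon$ on $B$, then $\mathcal T$ is an *$\varepsilon$-triangulation*.

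All our error estimates come from the familiar chord identity for a quadratic form $q$ (cf. [2, Lemma 4]), which is verified by expanding both sides:

$$
(1-\lambda)\,q(P)+\lambda\, q(Q)-q\big((1-\lambda)P+\lambda Q\big)=\lambda(1-\lambda)\,q(Q-P). \tag{1}
$$

The next definition is used only in Sect. 3.2.

**Definition 2** An *MIP formulation* of the graph $\operatorname{gra}(g)$ describes it by linear constraints with auxiliary continuous and binary variables. Its *projected continuous relaxation* (PCR) is obtained by letting the binary variables range over $[0,1]$ and projecting out all auxiliary variables. The formulation is *sharp* if its PCR is $\operatorname{conv}(\operatorname{gra}(g))$.

## 3 Structural comparison of univariate and bivariate approximations

Throughout, $F(x,y)=xy$ is defined on a box $D=[\underline x,\bar x]\times[\underline y,\bar y]$ with side lengths $w:=\bar x-\underline x>0$ and $h:=\bar y-\underline y>0$. The three reformulations analysed in [3] have the form

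$$
xy=\sum_{i=1}^m c_i\,\ell_i(x,y)^2
$$

with $m\le3$ linear forms $\ell_i$. Table 1 lists them together with the lengths of the intervals $I_i:=\ell_i(D)$.

**Table 1** The three univariate reformulations

| Label | Forms $\ell_i$ | Coefficients $c_i$ | Lengths of the $I_i$ |
|---|---|---|---|
| Bin1 | $\frac{x+y}2,\ \frac{x-y}2$ | $1,\ -1$ | $\frac{w+h}2,\ \frac{w+h}2$ |
| Bin2 | $x+y,\ x,\ y$ | $\frac12,\ -\frac12,\ -\frac12$ | $w+h,\ w,\ h$ |
| Bin3 | $x-y,\ x,\ y$ | $-\frac12,\ \frac12,\ \frac12$ | $w+h,\ w,\ h$ |

Let $g_i$ be the pwl. approximation of $p\mapsto p^2$ over a triangulation $\mathcal T_i$ of $I_i$. We call $(\mathcal T_i)_i$ an *$\varepsilon$-family* if

$$
\Big|\sum_i c_i\big(g_i(p_i)-p_i^2\big)\Big|\le\varepsilon\qquad\text{for all } p_1\in I_1,\dots,p_m\in I_m. \tag{2}
$$

In particular, $\sum_i c_i\,g_i\circ\ell_i$ then differs from $F$ by at most $\varepsilon$ on $D$. The number of simplices of the family is $\sum_i|\mathcal T_i|$.

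### 3.1 Counting simplices

We bound the univariate count from above and the bivariate count from below, and then compare the two bounds.

#### 3.1.1 Univariate approximations

We use equidistant points, as in [3]. A common bound on the mesh size lets us treat all three reformulations at once.

**Lemma 1** *For every $\varepsilon>0$, each of* Bin1, Bin2 *and* Bin3 *has an $\varepsilon$-family with fewer than $(w+h)/\sqrt\varepsilon+3$ simplices.*

*Proof* Divide each $I_i$ into the smallest possible number of equal intervals of length at most $2\sqrt\varepsilon$. There are at most three $I_i$, of total length at most $2(w+h)$, which gives the stated count. By (1) with $q(p)=p^2$, we have $0\le g_i(p)-p^2\le\varepsilon$ on $I_i$. In each row of Table 1, the positive coefficients sum to at most $1$ and the negative ones to at least $-1$. Hence (2) holds. □

#### 3.1.2 Bivariate approximations

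The bounds in the next lemma are those of [11] and [3, Lemma 8]. Their proof is the main point of this paper. We write $\varphi:=(1+\sqrt5)/2$, so that $1+1/\varphi=\varphi$ and $\varphi+1/\varphi=\sqrt5$.

**Lemma 2** *Let $\varepsilon>0$. Every triangle of an $\varepsilon$-triangulation $\mathcal T$ of $D$ for $F$ has area at most $2\sqrt5\,\varepsilon$. Consequently,*

$$
|\mathcal T|\ge\frac{wh}{2\sqrt5\,\varepsilon}.
$$

*Proof* Let $S\in\mathcal T$. By (1) with $q(x,y)=xy$ and $\lambda=\frac12$, the error at the midpoint of an edge with edge vector $e=(e_1,e_2)$ is $e_1e_2/4$. Thus all three edges of $S$ satisfy

$$
|e_1e_2|\le4\varepsilon. \tag{3}
$$

Ordering the vertices by their $x$-coordinates shows that the three widths $|e_1|$ are $a$, $b$ and $a+b$, where $0\le a\le b$ and $b>0$. Two of these have a ratio $t\in[1,\varphi]$: take $t=b/a$ if $a\ge b/\varphi$, and $t=(a+b)/b<1+1/\varphi=\varphi$ otherwise. Let $u$ and $v$ be the corresponding edge vectors, so that $|u_1|=t|v_1|$. Then

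$$
2\operatorname{area}(S)=|u_1v_2-v_1u_2|\le t\,|v_1v_2|+\frac1t\,|u_1u_2|\le4\varepsilon\Big(t+\frac1t\Big). \tag{4}
$$

Since $t+1/t$ is increasing for $t\ge1$, the right-hand side is at most $4\sqrt5\,\varepsilon$. The bound on $|\mathcal T|$ follows because the triangles cover $D$. □

#### 3.1.3 Comparison of the two counts

We can now prove [3, Theorem 1] in a quantitative form.

**Theorem 1** *Let $D$ be a box with side lengths $w,h>0$, and let*

$$
0<\varepsilon\le\varepsilon_0:=\Big(\frac{wh}{6(w+h)}\Big)^2 .
$$

*Then each of* Bin1, Bin2 *and* Bin3 *has an $\varepsilon$-family $(\mathcal T_i)_i$ with fewer simplices than every bivariate $\varepsilon$-triangulation $\mathcal T$ of $D$ for $F$. More precisely,*

$$
\sum_i|\mathcal T_i|<\sqrt{\varepsilon/\varepsilon_0}\;|\mathcal T|.
$$

*Proof* Put $n:=(w+h)/\sqrt\varepsilon$. Then $n\ge6(w+h)^2/(wh)\ge24$. Lemmas 1 and 2, together with $2\sqrt5<5$, give

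$$
\sum_i|\mathcal T_i|<n+3<\frac{6n}5=\sqrt{\varepsilon/\varepsilon_0}\;\frac{wh}{5\varepsilon}\le\sqrt{\varepsilon/\varepsilon_0}\;|\mathcal T|. \qquad\square
$$

The proof of the main theorem is now complete. We add three remarks on its constants and its scope.

**Remark 1** The golden ratio is not needed for Theorem 1. The two widest edges always have ratio $t=(a+b)/b\in[1,2]$. For them, (4) gives $\operatorname{area}(S)\le5\varepsilon$ without any case distinction, and this is all that the proof of Theorem 1 uses. The finer choice in Lemma 2 serves only to reach the best constant, which is attained by the extremal triangle of [2, 11] with vertices $(0,0)$, $2\sqrt\varepsilon\,(\varphi,1/\varphi)$ and $2\sqrt\varepsilon\,(1/\varphi,\varphi)$.

**Remark 2** For Bin1, the family in Lemma 1 has $2\lceil (w+h)/(4\sqrt\varepsilon)\rceil$ simplices. In Bin2 and Bin3, the coefficient $c_1=\pm\frac12$ is the only one of its sign. The same proof therefore allows the error $2\varepsilon$ for $g_1$, and the count becomes

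$$
\Big\lceil\frac{w+h}{2\sqrt{2\varepsilon}}\Big\rceil+\Big\lceil\frac{w}{2\sqrt\varepsilon}\Big\rceil+\Big\lceil\frac{h}{2\sqrt\varepsilon}\Big\rceil .
$$

These are exactly the upper bounds of [3, Table 2]. Hence nothing is lost on either side of the comparison made in [3].

**Remark 3** The bivariate approximation need not be interpolating or continuous. Suppose only that on each triangle some affine function is within $\varepsilon$ of $F$. The left-hand side of (1) does not change when this affine function is subtracted from $q=F$, so its absolute value along an edge is at most $2\varepsilon$. Thus (3) holds with $8\varepsilon$ in place of $4\varepsilon$, and each triangle has area at most $4\sqrt5\,\varepsilon$. The families of Lemma 1 then still have fewer simplices whenever $\varepsilon\le\varepsilon_0/4$. In this wider class our area bound is not optimal; the best value is $\frac{32\sqrt3}{9}\varepsilon$ by [5, Theorem 1.1].

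### 3.2 Strength of the continuous relaxations

The second criterion in [3] is the volume of the PCR. Let $K$ be the tetrahedron spanned by the four points of $\operatorname{gra}(F)$ above the corners of $D$. This is the classical McCormick relaxation [1, 8].

#### 3.2.1 Bivariate relaxations

**Theorem 2** ([3, Theorem 2]) *For every pwl. approximation $f$ of $F$ on $D$, the PCR of a sharp MIP formulation of $\operatorname{gra}(f)$ equals $\operatorname{conv}(\operatorname{gra}(F))=K$.*

*Proof* Since $F$ is affine in each variable separately, taking convex combinations first in $x$ and then in $y$ gives $\operatorname{gra}(F)\subseteq K$. Every point of $\operatorname{gra}(f)$ is a convex combination of three points of $\operatorname{gra}(F)$, so $\operatorname{gra}(f)\subseteq K$ as well. The corners of $D$ are extreme points and hence vertices of every triangulation. Both graphs therefore contain the vertices of $K$, and both have convex hull $K$. □

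#### 3.2.2 Univariate relaxations and comparison

A univariate MIP formulation consists of sharp formulations of $(p_i,z_i)\in\operatorname{gra}(g_i)$, coupled by $(x,y)\in D$, $p_i=\ell_i(x,y)$ and $z=\sum_i c_iz_i$. Let $k_i$ be the affine function that agrees with $p^2$ at both ends of $I_i$. As $g_i$ is convex, the PCR is

$$
R_g=\Big\{\Big(x,y,\sum_i c_iz_i\Big):\ (x,y)\in D,\ \ g_i(\ell_i(x,y))\le z_i\le k_i(\ell_i(x,y))\ \text{ for all } i\Big\}.
$$

In [3, Sect. 3.2.2], the interpolation error is neglected. Accordingly, [3, Theorem 3] concerns the set $R$ obtained by replacing each $g_i(p)$ with $p^2$, and it is the first assertion below.

**Theorem 3** *For each of* Bin1, Bin2 *and* Bin3, *we have $\operatorname{vol}(R)>\operatorname{vol}(K)$. Moreover, $\operatorname{vol}(R_g)>\operatorname{vol}(K)$ if every $g_i$ has sufficiently small maximum error.*

*Proof* The set $R$ is a linear image of a compact convex set and contains $\operatorname{gra}(F)$. Hence it contains $K$. Its vertical section over $(x,y)\in D$ has length

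$$
\sum_i|c_i|\,\big(k_i(p_i)-p_i^2\big),\qquad p_i=\ell_i(x,y).
$$

By (1), all summands are non-negative, and the first is positive if $p_1$ lies in the interior of $I_1$. This happens at the corner $(\bar x,\underline y)$ for Bin1 and Bin2, and at the corner $(\underline x,\underline y)$ for Bin3. Since $K$ has only one point over each corner, $K$ is a proper subset of $R$. Both sets are compact and convex with non-empty interior, so $\operatorname{vol}(R)>\operatorname{vol}(K)$.

If every $g_i$ has error at most $\delta$, then passing from $R$ to $R_g$ shortens each vertical section by at most $\delta\sum_i|c_i|\le2\delta$. Thus $\operatorname{vol}(R_g)\ge\operatorname{vol}(R)-2\delta wh$, which exceeds $\operatorname{vol}(K)$ for small $\delta$. □

Some accuracy assumption is necessary here. If each $\mathcal T_i$ consists of a single interval, then $g_i=k_i$ and $R_g$ has volume zero.

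### 3.3 Discussion of the proofs

Our proof of Theorem 1 shares its outline with [3]: equidistant intervals are compared with an area count. The simplification lies in the area bound, which [3] imports from [11]. Starting from the edge condition (3), the derivation in [2, Sect. 3.1] has four steps:

1. It shows, by moving a vertex along tangents of hyperbolas, that all three edge constraints are tight for a triangle of maximum area.
2. It classifies the edges by the signs of their slopes and moves the triangle into the first quadrant.
3. It symmetrizes the triangle by a map $(x,y)\mapsto(\mu x,y/\mu)$.
4. It solves a quartic equation for the remaining coordinate and evaluates the area.

The choice of two edges and inequality (4) replace all four steps. They apply to every triangle, so the existence of a maximizer does not come into question either.

Several auxiliary results of [3] can also be omitted. We evaluate the bivariate error only at edge midpoints and never need to know where it is largest [3, Lemmas 6 and 7]. One construction replaces the separate treatments in [3, Lemmas 4 and 5], and the optimality analysis for Bin1 plays no role.

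For the relaxations, two inclusions replace the theory of vertex polyhedral envelopes, and inspecting one corner replaces the volume integrals. Those integrals also rank the three reformulations among themselves [3, Lemma 10], a separate question that we do not treat.

## 4 Conclusion

We have given a self-contained proof that, on every box and for all $0<\varepsilon\le\varepsilon_0$, the reformulations Bin1, Bin2 and Bin3 need fewer simplices than any bivariate interpolation of $xy$ with the same error bound. It uses only the chord identity (1) and the determinant estimate (4), and it retains the optimal area constant $2\sqrt5$. The threshold $\varepsilon_0$ was chosen to keep the calculation short, and we do not claim that it is the largest possible.
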